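# Disagreement Determines the Data: Isometric Rigidity of the Metric Space of Deep Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classifiers realized by a deep learning (DL) architecture form a metric space, in which the distance between two networks is the probability that they assign different labels. Wu, Huang, Li and Liu proposed this space as a foundation for the study of DL. We ask how much of the learning problem it retains once weights, inputs and labels are forgotten and only the distances are kept. Consider two fully connected architectures of arbitrary depths and widths, with any of the standard activations, and positive input densities on bounded connected domains of dimension at least two. We prove that every isometry between their classifier spaces is induced by a permutation of the labels and a projective transformation that carries one input distribution to the other. Consequently, the pairwise disagreement rates of an infinite sequence of randomly initialized networks determine the input dimension, the number of classes, the input distribution and every decision region, up to these two ambiguities. Large finite tables with small errors determine them approximately. The theorem fails in dimension one and for unlimited width, and "projective" cannot be replaced by "affine".

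## I. Introduction

### A. Background and paper contributions

Euclidean distance between weight vectors says little about how two networks classify. Wu, Huang, Li and Liu [1] therefore replaced it by the probability of disagreement under the input distribution $\mu$. They showed that the resulting quotient space is compact after a small set of networks is pruned, and they advocated studying DL through the theory of metric spaces. Such a program can only see properties that are invariant under isometries. Its reach thus depends on one question: *what does the abstract metric space know about the learning problem?*

A toy example suggests that it may know very little. Take the binary threshold classifiers on an interval, and describe each by its orientation and the $\mu$-mass to the left of its threshold. They form a circle of circumference 2, whatever the density of $\mu$.

The same happens at the other extreme. Networks of unlimited width with a non-polynomial activation approximate every measurable labeling, and all atomless Borel probability measures on Euclidean spaces are isomorphic. The completed metric space then depends only on the number $K$ of classes. We show that fixed architectures in dimension at least two behave in the opposite way (Table I).

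**Table I.** Information retained by the abstract metric space.

| Classifiers | Input dimension | What is retained |
|---|---|---|
| Binary thresholds | 1 | Nothing about $\mu$ |
| Unlimited width | Any | Only $K$ |
| Fixed architecture (this paper) | At least 2 | $K$, the dimension, $\mu$ and all decision regions, up to a projective map and renaming of labels |

Our contributions are the following.

1. We determine all isometries between the classifier spaces of two DL models, which may differ in depth, widths, activation and data. Each is a label permutation combined with a measure-preserving projective map of the inputs (Theorem V.2).
2. We deduce that the disagreement rates of random networks determine the input distribution, including the shape of its support. If the error rates of the networks are also given, the joint distribution of inputs and labels is determined (Theorem V.3).
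3. We prove that this determination is stable. It therefore holds approximately for finite noisy tables and for the pruned spaces of [1] (Theorem V.4).
4. We compute the isometry group for rotation-invariant data on a ball. It is the same for every architecture (Theorem V.5).

### B. Related works

The relevant literature falls into three groups.

1. *Disagreement and identifiability.* Covering numbers in the disagreement metric govern learning under a fixed distribution [2]. Disagreement is also used to estimate test error [3] and to compare networks [4]. Mémoli, Vose and Williamson [5] define a distance between entire learning problems. Identifiability theorems [6], [7] recover weights from the function that a network computes on a known input space.
2. *Isometries of spaces of sets.* The closest precedent is Gruber's theorem [8] that isometries of the space of convex bodies, under the volume of the symmetric difference, come from volume-preserving affine maps. See [9] for convex functions. For binary linear classifiers, the disagreement metric is Busemann's integral-geometric construction for Hilbert's fourth problem [10], and that special case of our theorem is essentially classical. Appendix C uses the observation of Cheeger and Kleiner [11] that isometric embeddings into $L^1$ are built from monotone cuts.
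3. *Maximality of the projective group.* Bogomolov and Rovinsky [12] and Kaplan and Simon [13] prove maximality theorems for collineation groups among permutation groups. The infinitesimal counterpart goes back to Lie and Cartan [14]. We reprove the case we need and combine it with Krener's accessibility argument [15].

In our problem the input space is itself unknown, as is the measure. Decision regions need not be convex or closed under intersection. Moreover, the map underlying an isometry is at first defined only almost everywhere, so neither the permutation results nor Lie theory apply to it. The main new step is to show that finite Vapnik–Chervonenkis (VC) dimension forces this measurable map to be rational.

Section II fixes the network model, and Section III constructs the classifier space. Section IV describes its evident isometries. Section V contains the main results, and Section VI discusses their limits. The longer proofs are in the appendices.

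### C. Notation list

We write $[K]=\{1,\dots,K\}$ and $\mathrm{Sym}(K)$ for its permutation group. Lebesgue measure is $|\cdot|$, the Euclidean norm is $\|\cdot\|$, and $\phi_*\mu$ is the image of $\mu$ under $\phi$. The perimeter of $E$ in an open set $U$ is $\mathrm{Per}(E;U)$ [20]. A *labeling* is a measurable map into $[K]$, taken modulo null sets. The constant labeling with value $k$ is $\bar k$.

## II. Network model

The input domain $\Omega\subset\mathbb R^n$ is bounded, open and convex, and there are $K\ge2$ classes. A fully connected network with $L\ge0$ hidden layers of fixed positive widths has parameters $w=(w_1,\dots,w_{L+1})\in\mathbb R^m$, where $w_l=(W_l,b_l)$. It computes

$$f_w(x)=W_{L+1}\,\sigma\big(\cdots\sigma(W_1x+b_1)\cdots\big)+b_{L+1},\qquad y_w(x)=\arg\max_{k}f_w^k(x).$$

A strictly increasing output activation, as in [1], would not change $y_w$.

**Assumption 1.** The activation $\sigma$ is continuous, is strictly increasing on some interval $(0,s)$, and is definable in an o-minimal expansion of the real field.

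This covers ReLU, leaky ReLU, ELU, the logistic function, tanh, softplus, SiLU and GELU [16]–[18].

**Assumption 2.** The parameter set $\mathcal W$ is one of the following, with $M>0$:

- (a) all of $\mathbb R^m$;
- (b) the ball $\{\|w\|_*\le M\}$ for the norm $\|w\|_*^2=\sup_{x\in\Omega}\|W_1x+b_1\|^2+\sum_{l\ge2}\|w_l\|^2$;
- (c) the Euclidean ball $\{\|w\|\le M\}$, provided that $\sigma$ is positively homogeneous of degree one or $L=0$.

**Assumption 3.** The input distribution $\mu$ has a density that is positive almost everywhere on a connected open set $X\subset\Omega$ and vanishes outside $X$.

We add to $X$ every point that has a neighborhood contained in $X$ up to a null set. This changes $X$ by a null set and keeps it open, connected and inside $\Omega$.

## III. The classifier space

### A. Formulation

Let $\mathcal F$ be the closure, under convergence in measure on $\Omega$, of the labelings $y_w$ with $w\in\mathcal W$ whose set of ties is Lebesgue null. The *classifier space* is

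$$\mathcal C=\{g|_X: g\in\mathcal F\},\qquad d_\mu(g,h)=\mu\{x: g(x)\ne h(x)\}.$$

For $\theta\in\mathbb R^{n+1}\setminus\{0\}$ and $i\ne j$, the *half-space labeling* $g^{ij}_\theta$ equals $i$ where $\langle\theta,(1,x)\rangle>0$ and $j$ elsewhere. Constant labelings are special cases.

### B. Properties of $\mathcal F$ and $\mathcal C$

The rigidity theorem uses only the following four facts about the closed set $\mathcal F$. It therefore holds for any other closed family of labelings that satisfies them.

**Property 1.** There are $P<\infty$ and $N\in\mathbb N$ such that:

- **(M1)** $\mathcal F$ contains every half-space labeling.
- **(M2)** Let $\mathcal A$ be the set of invertible affine maps $a$ with $a(\Omega)\subset\Omega$. Then $\pi\circ g\circ a\in\mathcal F$ for all $\pi\in\mathrm{Sym}(K)$, $g\in\mathcal F$ and $a\in\mathcal A$.
- **(M3)** $\sum_k\mathrm{Per}(\{g=k\};\Omega)\le P$ for all $g\in\mathcal F$.
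- **(M4)** For every family $(g_I)_{I\subset[N]}$ in $\mathcal F$, the set of tuples $(x_1,\dots,x_N)\in\Omega^N$ satisfying $\{j:g_I(x_j)=1\}=I$ for all $I$ is null.

*Proof.* See Appendix A. ∎

Following [1], let $\mathcal W_0$ be the set of parameters whose ties have positive $\mu$-measure, and write $w\cong w'$ when their distance is zero. An $\epsilon$-pruned set is the complement in $\mathcal W$ of an open set of measure less than $\epsilon$ that contains $\mathcal W_0$.

**Property 2.**

- (a) $\mathcal C$ is compact and path-connected. Its topology depends on $\mu$ only through $X$.
- (b) $\mathcal C$ is the completion of $(\mathcal W\setminus\mathcal W_0)/\!\cong$.
- (c) Independent samples from a probability density that is positive on $\mathcal W$ almost surely give a dense sequence in $\mathcal C$. For each $\delta>0$, every $\epsilon$-pruned set gives a $\delta$-dense subset once $\epsilon$ is small enough.

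*Proof.* See Appendix B. ∎

By (a), any information about the density must come from the metric itself and not from its topology.

## IV. Isometries between classifier spaces

### A. Changes of coordinates

From now on, primes denote the objects of a second model satisfying Assumptions 1–3, with its own dimension, classes, architecture, activation and data. Isometries are always surjective.

A *projective map* has the form

$$\phi(x)=\frac{Ax+b}{\langle c,x\rangle+c_0},\qquad \det\begin{pmatrix}A&b\\c^{\mathsf T}&c_0\end{pmatrix}\ne0 .$$

Suppose that such a map is a bijection $X\to X'$ with $\phi_*\mu=\mu'$, and let $\pi\in\mathrm{Sym}(K)$. Then

$$\Phi(g)=\pi\circ g\circ\phi \tag{1}$$

preserves disagreement. It is an isometry $\mathcal C'\to\mathcal C$ exactly when it maps the one set of classifiers onto the other.

### B. Example

Let $L=0$, as in the six-parameter example of [1]. Composing affine logits with a projective map gives new affine logits divided by a common denominator. If the denominator is positive on $\overline\Omega$, it does not affect the predicted label. Hence (1) is an isometry for every such map, with $\mu'=\phi_*\mu$, and non-affine maps do occur.

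That example in [1] compares the uniform and the truncated Gaussian distributions on a square. For any architecture, the two metrics agree up to constant factors. However, the only projective self-maps of a square are its eight Euclidean symmetries, and these preserve the uniform distribution. By Theorem V.2 below, the two spaces are never isometric, even if different architectures are used for them.

## V. Theoretical results

### A. The map behind an isometry

An isometry is given only as a map between classifiers. We first extract from it a map between inputs.

**Theorem V.1.** Let $\Phi:(\mathcal C',d_{\mu'})\to(\mathcal C,d_\mu)$ be an isometry. Then $K=K'$, and there are measurable maps $\phi:X\to X'$ and $x\mapsto\pi_x\in\mathrm{Sym}(K)$ such that $\phi_*\mu=\mu'$ and, for every $g\in\mathcal C'$,

$$\Phi(g)(x)=\pi_x\big(g(\phi(x))\big)\quad\text{for almost every }x. \tag{2}$$

The map $\psi:X'\to X$ associated with $\Phi^{-1}$ is inverse to $\phi$ almost everywhere.

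*Proof.* See Appendix C. ∎

At this stage $\phi$ could be any isomorphism of measure spaces, and the labels could be permuted differently at each point. Both happen for unlimited width. Our main theorem says that neither happens for a fixed architecture.

**Theorem V.2 (Rigidity).** Let $n\ge2$, and let $\Phi:(\mathcal C',d_{\mu'})\to(\mathcal C,d_\mu)$ be an isometry. Then $n=n'$ and $K=K'$. Moreover, there are a permutation $\pi\in\mathrm{Sym}(K)$ and a projective bijection $\phi:X\to X'$ such that

$$\phi_*\mu=\mu'\qquad\text{and}\qquad\Phi(g)=\pi\circ g\circ\phi\quad\text{for all }g\in\mathcal C'.$$

*Proof.* See Appendix D. ∎

The idea is that each model can absorb affine maps of its own inputs. Through $\Phi$, it can also absorb those of the other model. Unless $\phi$ is projective, alternating the two kinds of maps bends a half-space enough to shatter arbitrarily many points.

By Property 2(b), the theorem also describes the isometries between the uncompleted spaces $(\mathcal W\setminus\mathcal W_0)/\!\cong$.

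### B. Reconstruction from disagreement rates

Suppose that the true label of $x$ is $k$ with probability $\eta_k(x)$. The generalization error of $g$ is then $\mathrm{err}(g)=1-\int\eta_{g(x)}(x)\,d\mu$.

**Theorem V.3.** Let $n\ge2$, and let $(g_i)$ and $(g_i')$ be dense sequences in $\mathcal C$ and $\mathcal C'$, for instance the random networks of Property 2(c). Suppose that

$$d_\mu(g_i,g_j)=d_{\mu'}(g_i',g_j')\quad\text{for all }i,j.$$

Then $n=n'$ and $K=K'$, and there are $\pi\in\mathrm{Sym}(K)$ and a projective bijection $\phi:X\to X'$ with $\phi_*\mu=\mu'$ and $g_i=\pi\circ g_i'\circ\phi$ for all $i$. If also $\mathrm{err}(g_i)=\mathrm{err}'(g_i')$ for all $i$, then $\eta_{\pi(k)}=\eta_k'\circ\phi$ almost everywhere for all $k$.

*Proof.* The map $g_i'\mapsto g_i$ extends to an isometry, and Theorem V.2 gives the first assertion.

For the second, put $\Delta_k=\eta_{\pi(k)}\circ\phi^{-1}-\eta_k'$. Errors are 1-Lipschitz in the classifier, so $\int\Delta_{g(y)}(y)\,d\mu'=0$ for all $g\in\mathcal C'$. Comparing $g_\theta^{kl}$ with $\bar l$ shows that $\Delta_k-\Delta_l$ has zero $\mu'$-integral over every half-space. It therefore vanishes, by the Cramér–Wold theorem. Since $\sum_k\Delta_k=0$, every $\Delta_k$ vanishes. ∎

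In particular, the disagreement rates determine the data domain $X$ up to diffeomorphism, and hence all its topological invariants. The next theorem allows finite and inexact tables. We write $d_{\mathrm W}$ for the 1-Wasserstein distance.

**Theorem V.4 (Stability).** Fix $\mathcal F,\mathcal F',X,X'$ with $n\ge2$, and fix $\kappa\ge1$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that:

- the densities of $\mu$ on $X$ and of $\mu'$ on $X'$ lie in $[1/\kappa,\kappa]$;
- the families $(g_i)$ and $(g_i')$, with a common index set, are $\delta$-dense in $\mathcal C$ and $\mathcal C'$;
- $|d_\mu(g_i,g_j)-d_{\mu'}(g_i',g_j')|\le\delta$ for all $i,j$.

Then $n=n'$ and $K=K'$, and there are $\pi\in\mathrm{Sym}(K)$ and a projective bijection $\phi:X\to X'$ with

$$d_{\mathrm W}(\phi_*\mu,\mu')\le\varepsilon,\qquad \sup_i d_\mu(g_i,\pi\circ g_i'\circ\phi)\le\varepsilon .$$

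*Proof.* Suppose there are counterexamples $\mu_k,\mu_k'$ with $\delta_k\to0$. Along a subsequence, the densities converge weak-* in $L^\infty$ to densities of measures $\mu_\infty,\mu_\infty'$ with the same bounds. The metrics then converge pointwise. They are uniformly Lipschitz with respect to Lebesgue disagreement, so by compactness they converge uniformly.

Along a further subsequence, the closures of the sets of pairs $(g_i',g_i)$ converge in Hausdorff distance in $\mathcal C'\times\mathcal C$. The limit projects onto both factors and preserves the limiting distances. It is therefore the graph of an isometry, which has the form (1) by Theorem V.2.

Hausdorff convergence gives the second inequality for large $k$. Both $\phi_*\mu_k$ and $\mu_k'$ converge weakly to $\mu_\infty'$ on a bounded set, which gives the first. This is a contradiction. ∎

### C. Symmetries

**Theorem V.5.** Let $n\ge2$, let $X=\Omega$ be a ball centered at the origin, and let $\mu$ be rotation invariant. For every architecture, the isometry group of $(\mathcal C,d_\mu)$ is $\mathrm{Sym}(K)\times O(n)$.

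*Proof.* By (M1) and (M2), this group acts faithfully by isometries. By Theorem V.2, it remains to identify the group $G\supset O(n)$ of projective self-maps of the ball that preserve $\mu$.

These maps are isometries of the Klein model of hyperbolic space. A hyperbolic ball of $\mu$-mass greater than $1/2$ meets all its $G$-images, so the orbit of the origin is bounded. The circumcenter of this orbit is fixed by $G$, hence by $O(n)$, and so it is the origin. The stabilizer of the origin is $O(n)$. ∎

## VI. Summary and discussions

Passing from a DL model to its disagreement metric space loses only a projective coordinate system and the names of the labels. Every property of the classifiers and the input distribution that is independent of these choices, such as the sample complexity of learning under $\mu$, is a metric invariant. This gives a precise justification for the viewpoint of [1].

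The results have three limits.

First, they recover the classifiers and the data, and make no claim about weights or layer widths. The constant $\delta$ in Theorem V.4 is not effective, and an efficient reconstruction algorithm remains to be found.

Second, the sampled networks must be dense in the whole space. It would be valuable to know what a small ball of well-trained networks reveals about the data near their decision boundaries.

Third, we do not treat disconnected or lower-dimensional data domains. For non-homogeneous activations, we also bound the weights in the norm $\|\cdot\|_*$ and not in the Euclidean norm of [1]. Theorem V.1 holds for the Euclidean ball as well, since it uses only (M1), but our proof of Theorem V.2 needs (M2).

## Appendix A. Proof of Property 1

**(M1).** Fix $u\neq0$, and use one neuron in each hidden layer. Choose small positive biases and much smaller weights, so that its preactivation stays in $(0,s)$ on $\Omega$. In this way the last hidden neuron computes a strictly increasing function $\rho$ of $\langle u,x\rangle$. For $L=0$, take $\rho=\langle u,x\rangle$.

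Give classes $i$ and $j$ the logits $\pm\epsilon(\rho-c)$, and give the other classes the logit $-\epsilon$. As $u$ and $c$ vary, this realizes every half-space labeling with arbitrarily small parameters.

**(M2).** Label permutations permute the output rows. Composition with $a(x)=Ax+\beta$ replaces $(W_1,b_1)$ by $(W_1A,W_1\beta+b_1)$, which does not increase $\|w\|_*$ when $a\in\mathcal A$. This settles cases (a) and (b) of Assumption 2.

In case (c), the rescaling $(W_l,b_l)\mapsto(\epsilon W_l,\epsilon^lb_l)$ preserves labels, so the classifiers are those of case (a). The invariance passes to the closure.

**(M3).** The sets on which class $k$ is the unique maximizer form a definable family. By uniform finiteness [16, Ch. 3], each of them meets each line in at most $Q$ intervals, with $Q$ independent of $w$ and of the line. Integrating over lines parallel to the axes bounds its perimeter in $\Omega$ by $2nQ(\operatorname{diam}\Omega)^{n-1}$. Perimeter is lower semicontinuous, so the bound passes to $\mathcal F$.

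**(M4).** Definable families in o-minimal structures have finite VC dimension [19]. If $N$ exceeds it, the set of tuples in (M4) is null for actual networks. The measure of that set is continuous in $(g_I)$ under convergence in measure, so it is null for members of $\mathcal F$. ∎

## Appendix B. Proof of Property 2

(a) By (M3) and the compactness theorem for functions of bounded variation [20, Thm. 3.23], $\mathcal F$ is compact. Convergence in $d_\mu$ is convergence in Lebesgue measure on $X$. Hence $\mathcal C$ is compact, and its topology depends only on $X$.

Let $z$ be a density point of a level set of $g\in\mathcal F$. By (M2), the labelings $g(z+t(\cdot-z))$, $0<t\le1$, form a continuous path in $\mathcal F$, which tends to a constant as $t\to0$. Any two constants are joined by a path of half-space labelings.

(b), (c) We use the arguments of [1, Thms. V.1 and V.2]. For fixed $x$, a tie between two given classes determines one output bias from the other parameters. By Fubini's theorem, almost every $w$ therefore has a null set of ties. At each $w\notin\mathcal W_0$, the map $w\mapsto y_w$ is $d_\mu$-continuous by dominated convergence.

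Every nonempty relatively open subset of $\mathcal W$ has positive measure. Hence the $y_w|_X$ with $w\notin\mathcal W_0$ form a dense subset of $\mathcal C$, which is (b). Moreover, the preimage of each ball of $\mathcal C$ has positive measure. Covering $\mathcal C$ by finitely many balls of radius $\delta/2$ gives (c). ∎

## Appendix C. Proof of Theorem V.1

The equality $d(g_1,g_2)+d(g_2,g_3)=d(g_1,g_3)$ holds if and only if $g_2\in\{g_1,g_3\}$ pointwise almost everywhere. This pointwise relation is therefore preserved by $\Phi$.

The labelings $h_k=\Phi(\bar k)$ are at mutual distance 1. Hence $\pi_x(k)=h_k(x)$ defines an injection $[K']\to[K]$ for almost every $x$. By symmetry, $K=K'$.

*Half-spaces.* Fix $i\ne j$. Since $g_\theta^{ij}\in\{\bar i,\bar j\}$ pointwise, we have $\Phi(g_\theta^{ij})\in\{h_i,h_j\}$ pointwise. Put $s_\theta(x)=1$ in the first case and $s_\theta(x)=-1$ in the second. Almost everywhere,

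$$s_{-\theta}=-s_\theta,\qquad s_{\lambda\theta}=s_\theta\ \ (\lambda>0),\qquad s_{\theta+\theta'}\in\{s_\theta,s_{\theta'}\}\ \ (\theta+\theta'\ne0).$$

Thus, for almost every $x$, the set $Q_x=\{\theta\in\mathbb Q^{n'+1}\setminus\{0\}:s_\theta(x)=1\}$ contains exactly one of each pair $\pm\theta$. It is also closed under sums and positive rational multiples.

If zero were a convex combination of elements of $Q_x$, it would be one with rational coefficients, which is impossible. So some unit vector $p(x)$ has nonnegative inner product with all of $Q_x$. For rational $\theta$ it follows that

$$s_\theta(x)=\operatorname{sgn}\langle\theta,p(x)\rangle\quad\text{whenever }\langle\theta,p(x)\rangle\ne0. \tag{3}$$

This determines $p(x)$ uniquely. The map $p$ is measurable, because $\langle\theta,p(x)\rangle>0$ exactly when $Q_x$ contains all rational points near $\theta$. Since $\theta\mapsto s_\theta$ is continuous in measure, (3) holds almost everywhere for each real $\theta\ne0$.

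*The measure.* Write $\hat y=(1,y)/\|(1,y)\|$. By Fubini's theorem, for almost every $\theta$ we have $\langle\theta,p\rangle\ne0$ almost everywhere. As $\Phi$ preserves distances, almost all pairs $\theta,\theta'$ satisfy

$$\int\operatorname{sgn}\langle\theta,p\rangle\operatorname{sgn}\langle\theta',p\rangle\,d\mu=\int\operatorname{sgn}\langle\theta,\hat y\rangle\operatorname{sgn}\langle\theta',\hat y\rangle\,d\mu'.$$

Average over independent Gaussian vectors $\theta,\theta'$ with means $\alpha u,\beta u$ and covariance $I/2$. This gives

$$\int\operatorname{erf}(\alpha\langle u,p\rangle)\operatorname{erf}(\beta\langle u,p\rangle)\,d\mu=\int\operatorname{erf}(\alpha\langle u,\hat y\rangle)\operatorname{erf}(\beta\langle u,\hat y\rangle)\,d\mu'.$$

All odd Taylor coefficients of erf are nonzero. Comparing the coefficients of $\alpha\beta^{2k-1}$ yields $\int\langle u,p\rangle^{2k}d\mu=\int\langle u,\hat y\rangle^{2k}d\mu'$ for all $u$ and $k$. By polarization and the Stone–Weierstrass theorem, the lines $\mathbb Rp$ and $\mathbb R\hat y$ have the same law.

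Consequently $p(x)=\pm\widehat{\phi_{ij}(x)}$ for a measurable map $\phi_{ij}:X\to X'$ with $(\phi_{ij})_*\mu=\mu'$. The sign is $+$, because $s_{(1,0,\dots,0)}=1$. Hyperplanes are $\mu'$-null, so (3) proves (2), with $\phi_{ij}$ in place of $\phi$, for all $g_\theta^{ij}$.

*All classifiers.* Let $\chi(g)=e_{g(\cdot)}$ be the one-hot encoding of $g$, viewed in $L^2$ with values in $\mathbb R^K$. Then $\langle\chi(g),\chi(h)\rangle=1-d(g,h)$. Hence $\chi(g)\mapsto\chi(\Phi g)$ extends to a linear isometry $U$ of the closed span. For every half-space $H$,

$$U\big(\mathbf 1_H(e_i-e_j)\big)=(\mathbf 1_H\circ\phi_{ij})(e_{h_i}-e_{h_j}). \tag{4}$$

Multiply the identities $(e_i-e_j)+(e_j-e_i)=0$ and $(e_i-e_j)+(e_j-e_k)+(e_k-e_i)=0$ by $\mathbf 1_H$ and apply $U$. The vectors $e_{h_k(x)}$ are linearly independent, so all the functions $\mathbf 1_H\circ\phi_{ij}$ coincide. Using countably many $H$, we see that all $\phi_{ij}$ equal one map $\phi$.

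By the Cramér–Wold theorem, indicators of half-spaces span a dense subspace of $L^2(\mu')$. Therefore (4) holds for every measurable $H$. Applying $U$ to

$$\chi(g)=e_1+\sum_{k\ge2}\mathbf 1_{\{g=k\}}(e_k-e_1)$$

gives (2).

Finally, apply the same argument to $\Phi^{-1}$. Evaluate $\Phi\Phi^{-1}$ and $\Phi^{-1}\Phi$ first on constants and then on countably many half-space labelings. This shows that $\psi\circ\phi$ and $\phi\circ\psi$ are the identity almost everywhere. ∎

## Appendix D. Proof of Theorem V.2

A family $(g_r)$ of finite-valued maps has *blow-up* $p$ at $z$ if $g_r(z+r\,\cdot)\to p$ in measure on bounded sets as $r\downarrow0$. A single map is regarded as a constant family. We use two standard results.

- **(F1)** If $u\in L^1(X)$ and $\int\mathrm{Per}(\{u>s\};X)\,ds<\infty$, then $u$ has bounded variation [20, Thm. 3.40]. Up to a null set, $X$ is then a countable union of measurable sets on each of which $u$ agrees with a $C^1$ function [21, Sec. 6.6].
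- **(F2)** Let $X$ be open and connected. A finite-valued map on $X$ whose level sets have finite perimeter is either constant almost everywhere, or has at some point a blow-up taking two different values on two complementary half-spaces [20, Thms. 3.59 and 4.17].

We also need an elementary lemma.

**Lemma D.1.** Let $n\ge2$, and let $\zeta$ be a smooth vector field on a ball in $\mathbb R^n$. If $D^k\zeta(x)[u,\dots,u]\in\mathbb Ru$ for all $x$ and all $u\neq0$, then $\zeta$ is a polynomial of degree at most $k$.

*Proof.* Differentiating in $x$ gives $D^{k+1}\zeta(x)[v,u,\dots,u]\in\mathbb Ru$ for all $v$. Hence $R(u)=D^{k+1}\zeta(x)[u,\dots,u]$ has the form $q(u)u$, with $q$ smooth for $u\ne0$, and

$$\partial_vR(u)=(\partial_vq)(u)\,u+q(u)\,v\in\mathbb Ru.$$

Choosing $v\notin\mathbb Ru$ gives $q=0$. Thus $D^{k+1}\zeta=0$. ∎

Let $\phi,\psi,\pi_x$ be as in Theorem V.1.

### Step 1: $\phi$ has an invertible differential almost everywhere

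Let $g$ label $\{y_l>s\}$ by 1 and its complement by 2. By (2),

$$\{\phi_l>s\}=\bigcup_k\big(\{\Phi(g)=k\}\cap\{\Phi(\bar1)=k\}\big).$$

By (M3), this set has perimeter at most $2P$ in $X$. Since $\phi$ is bounded, (F1) applies to its coordinates, and likewise to those of $\psi$.

Intersect the pieces for $\phi$, the $\phi$-preimages of the pieces for $\psi$, and the level sets of $\pi$. This partitions almost all of $X$ into countably many measurable sets $E$. On each $E$, the map $\pi$ is constant, $\phi=F$ and $G\circ F=\mathrm{id}$, where $F$ and $G$ are $C^1$ maps and $G$ represents $\psi$.

Call $z$ *good* if it belongs to some $E$ and is a density point of it. Almost every point is good. At a good point, $DG(F(z))DF(z)=I$, so $n\le n'$. By symmetry $n=n'$, and $\nabla\phi(z):=DF(z)$ is invertible. Also

$$\nabla\psi(\phi(z))\,\nabla\phi(z)=I\quad\text{almost everywhere.} \tag{5}$$

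For $v\in\Omega'$, define the measurable vector field

$$\xi_v(z)=\nabla\phi(z)^{-1}(v-\phi(z)).$$

### Step 2: finite VC dimension forces a functional equation

Fix $v\in\Omega'$ and write $\xi=\xi_v$. For $0\le t<1$, the homothety $\Lambda_t(y)=y+t(v-y)$ belongs to $\mathcal A'$. Given $g\in\mathcal F$, choose $g'\in\mathcal F'$ with $\Phi(g'|_{X'})=g|_X$. Then choose $\Gamma_tg\in\mathcal F$ extending $\Phi((g'\circ\Lambda_t)|_{X'})$.

**Claim 1.** Suppose that $(g_r)\subset\mathcal F$ has a half-space labeling $p$ as its blow-up at a good point $z$. Then for each $t>0$, the family $(\Gamma_{rt}g_r)$ has blow-up $p(\cdot+t\xi(z))$ at $z$.

*Proof.* Let $E,F$ be as in Step 1, and put $T_s=F^{-1}\circ\Lambda_s\circ F$ near $z$ for small $s$. By (2), for almost every $x$ near $z$ with $x\in E$ and $T_sx\in E$,

$$(\Gamma_sg)(x)=\pi_z\big(g'(\Lambda_sF(x))\big)=g(T_sx).$$

The injective maps $y\mapsto(T_{rt}(z+ry)-z)/r$ converge to $y\mapsto y+t\xi(z)$ in $C^1$ on bounded sets. In particular, their Jacobians tend to 1. Since $E$ has density 1 at $z$, the excluded values of $y$ have vanishing measure in each bounded set. The claim follows. ∎

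Fix collinear points $x_j=x_0+je\in\Omega$ for $j\in[N]$, with $e\ne0$, and fix a unit vector $\nu\perp e$. Call an invertible affine map $b$, with linear part $B$, *good* if all the points $b(x_j)$ are good. For such a map, put

$$\omega(b)=\big(\langle\nu,B^{-1}\xi(b(x_j))\rangle\big)_{j\in[N]}\in\mathbb R^N.$$

A *chain* is a sequence of good maps $b_1,\dots,b_q$ with $b_ib_{i-1}^{-1}\in\mathcal A$ for each $i$, where $b_0=\mathrm{id}$.

**Claim 2.** There is no chain of length $N$ for which $\omega(b_1),\dots,\omega(b_N)$ are linearly independent.

*Proof.* Suppose there is one. Let $p(y)=1$ if $\langle\nu,y\rangle>0$, and $p(y)=2$ otherwise. For $t\in(0,\infty)^N$ and small $r$, define members of $\mathcal F$ by

$$g_r^N(x)=p\big(b_N^{-1}(x)-x_0\big),\qquad g_r^{i-1}=(\Gamma_{rt_i}g_r^i)\circ b_ib_{i-1}^{-1}.$$

By Claim 1 and descending induction, the blow-up of $(g_r^i)$ at $b_i(x_j)$ is

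$$y\mapsto p\Big(B_i^{-1}y+\sum_{l>i}t_lB_l^{-1}\xi(b_l(x_j))\Big).$$

In particular, the blow-up of $(g_r^0)$ at $x_j$ has label 1 exactly where

$$\langle\nu,y\rangle+\sum_lt_l\,\omega(b_l)_j>0.$$

The vectors $\sum_lt_l\omega(b_l)$ fill a nonempty open cone, so they include a cube $\gamma+[-2,2]^N$. For each $I\subset[N]$, choose $t$ so that the $j$th coordinate is $\gamma_j+2$ for $j\in I$ and $\gamma_j-2$ otherwise. On the unit ball centered at $-\gamma_j\nu$, the corresponding blow-up at $x_j$ then has label 1 if and only if $j\in I$.

For small $r$, each ball of radius $r$ centered at $x_j-r\gamma_j\nu$ contains a set of positive measure on which all $2^N$ labelings take these limiting values. The product of these sets contradicts (M4). ∎

Take a longest chain $b_1,\dots,b_q$ whose vectors $\omega(b_i)$ are independent. Then $0\le q<N$, so some $c\in\mathbb R^N\setminus\{0\}$ is orthogonal to these vectors. By maximality,

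$$\langle c,\omega(b)\rangle=0\quad\text{for every good }b\text{ with }bb_q^{-1}\in\mathcal A. \tag{6}$$

Let $O$ be a ball with closure in $X$. Given $x\in O$, $u\ne0$ and a unit vector $\nu'\perp u$, choose $b$ with $b(x_0)=x$ and $B=(\|u\|/\|e\|)R$. Here $R$ is orthogonal and is chosen so that $Be=u$ and $R\nu=\nu'$.

The set $b_q^{-1}(\Omega)$ is bounded. Hence $bb_q^{-1}\in\mathcal A$ whenever $\|u\|<\delta$, for some $\delta=\delta(O)>0$. Since $\nu'$ is arbitrary, (6) gives

$$\sum_{j=1}^Nc_j\,\xi(x+ju)\in\mathbb Ru \tag{7}$$

whenever $x\in O$, $0<\|u\|<\delta$ and all the points $x+ju$ are good.

### Step 3: $\phi$ is a rational diffeomorphism

We first show that $\xi$ is locally bounded. Fix $l$ with $c_l\ne0$, and let $O_1$ be a ball with closure in $O$. Reduce $\delta$ so that the $N\delta$-neighborhood of $O_1$ lies in $O$.

Choose two equal balls $V_1,V_2\subset\{0<\|u\|<\delta\}$ such that the angle between any $u_1\in V_1$ and any $u_2\in V_2$ lies between $60^\circ$ and $120^\circ$. Choose $C$ with $|\{\|\xi\|>C\}|<|V_1|/N$.

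For each good $z\in O_1$, a union bound gives $u_i\in V_i$ such that all the points $z+(j-l)u_i$ with $j\ne l$ are good and satisfy $\|\xi\|\le C$. Apply (7) with $x=z-lu_i$. It shows that $\xi(z)$ is within $C\sum_j|c_j|/|c_l|$ of both lines $\mathbb Ru_1$ and $\mathbb Ru_2$. So $\xi$ is essentially bounded on $O_1$.

We may therefore mollify $\xi$. For each fixed $u$, relation (7) is linear and invariant under translation. The mollified field $\zeta$ thus satisfies it on a smaller ball for all small $u$.

By the Vandermonde determinant, there is a least $k$ with $0\le k<N$ and $\sum_jc_jj^k\ne0$. Replace $u$ by $su$ in (7), divide by $s^k$, and let $s\to0$. We obtain $D^k\zeta(x)[u,\dots,u]\in\mathbb Ru$. By Lemma D.1, $\zeta$ is a polynomial of degree less than $N$. Passing to the limit and using that $X$ is connected, we find that $\xi$ agrees almost everywhere on $X$ with a single polynomial.

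Apply this to $n+1$ affinely independent points $v\in\Omega'$. Then $J=(\nabla\phi)^{-1}$ and $\rho=(\nabla\phi)^{-1}\phi$ are polynomial almost everywhere.

By symmetry, $(\nabla\psi)^{-1}$ is polynomial as well, and hence bounded on $X'$. By (5), $\nabla\phi$ is essentially bounded. Therefore $|\det J|$ is bounded away from zero throughout $X$.

After a change on a null set, $\phi=J^{-1}\rho$ is thus a rational map without poles in $X$, and $D\phi=J^{-1}$ is invertible everywhere. This local diffeomorphism sends almost every point into $X'$. By the normalization after Assumption 3, it sends every point into $X'$. The same holds for $\psi$, and by continuity the two maps are mutually inverse.

### Step 4: $\pi_x$ does not depend on $x$

Each level set $\{\pi_x=\alpha\}=\bigcap_k\{\Phi(\bar k)=\alpha(k)\}$ has finite perimeter in $X$. Suppose that $\pi$ is not constant almost everywhere. By (F2), it has at some $z\in X$ a blow-up $\tau$ equal to $\alpha$ on $\{\langle\nu,y\rangle<0\}$ and to $\beta\ne\alpha$ on $\{\langle\nu,y\rangle>0\}$, for some unit vector $\nu$.

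Consider the labelings of $\mathbb R^n$ that are step functions of $\langle\nu,y\rangle$ with finitely many jumps. Let $\mathcal P$ consist of those $p$ for which $(p\circ a)|_\Omega\in\mathcal F$ for every invertible affine map $a$. Define $\mathcal P'$ likewise. Both sets contain the constants and are invariant under translation and relabeling.

If such a step function is the blow-up at $z$ of a family in $\mathcal F$, then it lies in $\mathcal P$. Indeed, $z+r\,a(\cdot)\in\mathcal A$ for small $r$, and $\mathcal F$ is closed.

For $p\in\mathcal P'$, the labelings $g_r'(y)=p\big(D\phi(z)^{-1}(y-\phi(z))/r\big)$ belong to $\mathcal F'$. By (2) and Step 3, their images under $\Phi$ have blow-up $(\tau p)(y)=\tau_y(p(y))$ at $z$. Hence $\tau\mathcal P'\subset\mathcal P$.

Apply the same argument to $\Phi^{-1}$, at a point where its permutation field has a constant blow-up. This gives $\mathcal P\subset\mathcal P'$. Therefore $\tau\mathcal P\subset\mathcal P$.

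Choose $k$ with $\alpha(k)\ne\beta(k)$. Given $p\in\mathcal P$, translate it so that all its jumps occur at negative values of $\langle\nu,y\rangle$, and relabel it so that its last value is $k$. Then $\tau p$ has one more jump than $p$. So $\mathcal P$ contains labelings with arbitrarily many jumps.

Compressing these jumps into a thin slab through an interior point of $\Omega$ gives members of $\mathcal F$ with arbitrarily large perimeter. This contradicts (M3).

### Step 5: $\phi$ is projective

Let $\mathcal Z$ consist of the polynomial fields $\xi_v$, $v\in\Omega'$, and the fields $a(x)-x$, where $a$ is affine and $a(\Omega)\subset\Omega$. Fields of the second kind span all affine fields. Their time-$t$ flows $e^{-t}\sum_kt^ka^k/k!$ belong to $\mathcal A$ for $t\ge0$, by convexity. The flow of $\xi_v$ is conjugate under $\phi$ to $\Lambda_{1-e^{-t}}$.

Write $e^{t\zeta}$ for the local flow of $\zeta$ within $X$. By (M2) for both models and Step 4, we have:

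> (∗) For $\zeta\in\mathcal Z$, $t\ge0$ and $g\in\mathcal C$, some member of $\mathcal C$ equals $g\circ e^{t\zeta}$ almost everywhere on the domain of $e^{t\zeta}$.

Let $\mathfrak g$ be the Lie algebra of polynomial fields generated by $\mathcal Z$.

**Claim 3.** Every $\zeta\in\mathfrak g$ satisfies $D^2\zeta(x)[u,u]\in\mathbb Ru$ for all $x,u$.

*Proof.* The elements of $\mathfrak g$ of degree at most $k$ form a finite-dimensional space that is stable under brackets with affine fields. Hence $\mathfrak g$ is invariant under orientation-preserving affine changes of variables. Using dilations, we see that it contains the homogeneous parts of its elements.

Suppose that $\mathfrak g$ contains a homogeneous field $Q$ of degree $k\ge2$ with $Q(u)\notin\mathbb Ru$ for some $u$. Choose a basis with $e_1=u$ and $e_2=Q(u)$. Then the monomial field $x_1^ke_2$ occurs in $Q$. It is the only monomial field of weight $(k,-1,0,\dots,0)$ under the positive diagonal matrices, so it belongs to $\mathfrak g$. By linear invariance, $\mathfrak g$ contains every shear $\lambda(x)^kv$ with $\lambda$ linear and $\lambda(v)=0$.

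Now suppose that the claim fails. Translating and taking the quadratic part gives such a field $Q$ with $k=2$. The bracket

$$[x_2^2e_1,\;x_1^ke_2]=kx_1^{k-1}x_2^2e_2-2x_1^kx_2e_1$$

has degree $k+1$, and its value at $e_1+e_2$ is not parallel to $e_1+e_2$. By induction, $\mathfrak g$ contains $q(\lambda(x))v$ for every univariate polynomial $q$ and all $\lambda,v$ with $\lambda(v)=0$.

Let $Y\subset X^N$ be the manifold of tuples of distinct points, on which vector fields act diagonally. Given a tuple, take $v$ not parallel to any difference of its points. Then some $\lambda$ with $\lambda(v)=0$ separates the points. By interpolation, some field in $\mathfrak g$ equals $v$ at one prescribed point and vanishes at the others. Such vectors $v$ span $\mathbb R^n$, so $\mathfrak g$ spans every tangent space of $Y$.

We now use Krener's argument [15]. Fix $\mathbf z\in Y$ whose points all lie on a hyperplane $\{\ell=0\}$. We choose $\zeta_1,\zeta_2,\dots\in\mathcal Z$ inductively so that

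$$\Theta(t_1,\dots,t_k)=e^{-t_k\zeta_k}\cdots e^{-t_1\zeta_1}\mathbf z$$

is an embedding on some nonempty open set of positive times. If $k<nN$, the fields of $\mathcal Z$ cannot all be tangent to the image everywhere, since their brackets would then be tangent too. Append a field that is not tangent at some point, with a small positive time, and shrink the domain. This continues until $k=nN$.

Fix $t^0$ in the final domain. Put $\mathbf x=\Theta(t^0)$ and $T_t=e^{t_1\zeta_1}\cdots e^{t_k\zeta_k}$. Differentiating $T_t(\Theta(t))=\mathbf z$ shows that $t\mapsto T_t(\mathbf x)$ has an invertible differential at $t^0$. Its image therefore contains a neighborhood of $\mathbf z$.

For each $I\subset[N]$ we can thus choose positive times $t^I$ such that $\ell\circ T_{t^I}$ is positive at the points of $\mathbf x$ indexed by $I$ and negative at the others. These signs persist for all tuples near $\mathbf x$. Apply (∗) repeatedly to the labeling that equals 1 on $\{\ell>0\}$ and 2 elsewhere. The resulting $2^N$ classifiers shatter almost every tuple near $\mathbf x$, which contradicts (M4). ∎

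Finally, fix $z\in X$ and take $v=\phi(z)$. Then $\xi_v(z)=0$ and $D\xi_v(z)=-I$. By Claim 3 and Lemma D.1, $\xi_v$ has degree at most two. Its quadratic part $Q$ satisfies $u_iQ_j(u)=u_jQ_i(u)$, so $Q(u)=\langle c,u\rangle u$ for some $c\in\mathbb R^n$. Thus

$$\xi_v(z+u)=-(1-\langle c,u\rangle)\,u .$$

Both $R(u)=u/(1-\langle c,u\rangle)$ and $u\mapsto\phi(z+u)-v$ carry this field to the field $y\mapsto-y$. Hence $H(y)=\phi(z+R^{-1}(y))-v$ satisfies $H(e^{-t}y)=e^{-t}H(y)$ for small $y$ and all $t\ge0$. Letting $t\to\infty$ shows that $H(y)=D\phi(z)y$. That is,

$$(1-\langle c,u\rangle)\big(\phi(z+u)-v\big)=D\phi(z)\,u$$

for small $u$. By analyticity, the identity holds whenever $z+u\in X$. The first factor cannot vanish there, because $D\phi(z)$ is invertible. Hence $\phi$ is projective on $X$. Together with Theorem V.1 and Steps 1, 3 and 4, this proves Theorem V.2. ∎
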